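# Exponential variation of Boolean functions computable by small perceptron networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function of small variation with respect to half-spaces can be approximated by a one-hidden-layer network with few perceptrons. We show that on the Boolean cube this implication has no converse, even for functions with values 0 and 1. There is a Boolean function of $d$ variables that a network with a linear output unit and $d^2$ perceptrons computes exactly on the whole cube, and whose variation is at least $2^{d/c^{\log^* d}}$. The exponent is optimal up to the factor $c^{\log^* d}$. The same bound holds for every approximant with relative $l_2$-error $1/2$ and for every sign representation with unit margin. Thus large output weights cannot be replaced by any number of additional hidden units. In terms of circuits, SUM∘THR is not contained in MAJ∘THR.

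**Keywords.** Boolean function, perceptron network, variation with respect to half-spaces, size of output weights, threshold circuit, discrepancy.

## 1 Introduction

The variation of a function with respect to half-spaces is the least sum of absolute values of output weights in a perceptron network representing it. By the theorem of Maurey, Jones (1992) and Barron (1993), small variation guarantees good approximation with few hidden units. Kůrková, Savický and Hlaváčková (1998) developed this approach for functions of Boolean variables. They proved that functions with Hadamard communication matrices have exponential variation, and pointed out that this rules out only one method of approximation. Later lower bounds on variation (Kůrková & Sanguineti, 2017; Kůrková, 2018) lead to an alternative: a network computing the function has either many units or large output weights.

The meaning of these bounds depends on whether the second possibility can occur without the first. Can a few perceptrons with huge output weights cancel so exactly that the network outputs 0 or 1 on every input, while no network with moderate output weights computes the same function?

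In several related settings such cancellation is of little use.

- For parities, the Cauchy inequality bounds the variation of a Boolean function by the square root of the number of terms.
- For perceptrons on the real cube $[0,1]^d$, the output weights are determined by the jumps of the function, once units with the same hyperplane are merged.
- A Boolean matrix of rank $r$ is a combination of rank-one sign matrices of total weight $\mathcal O(\sqrt r)$ (Linial et al., 2007).
- A Boolean function that is a polynomial with few monomials has at most quasi-polynomial coefficients (Knop et al., 2021).

We prove that for perceptrons on $\{0,1\}^d$ the gap is exponential and almost as large as possible. A Boolean function computed by $d^2$ perceptrons can have variation $2^{d^{1-o(1)}}$ (Theorem 3.2), and one computed by $n$ perceptrons can have variation $2^{\Omega(n)}$ (Theorem 3.3). The corresponding upper bounds are $2^{\mathcal O(d)}$ and $2^{\mathcal O(n\log n)}$. Networks with a linear output have been studied as SUM∘THR circuits (Roychowdhury et al., 1994; Williams, 2018; Hambardzumyan et al., 2026). To our knowledge, no superpolynomial gap between their size and the variation of the Boolean function they compute was known.

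The closest earlier results concern a *threshold* output unit. Goldmann, Håstad and Razborov (1992) showed that large output weights then add power, and Buhrman et al. (2007) and Sherstov (2019) obtained related and sharper separations. In those examples the weighted sum takes exponentially large values, which the output unit discards. With a linear output the sum itself has to be Boolean everywhere. Vardi and Shamir (2020) showed that, under mild assumptions, large weights can be avoided by adding layers. Our result shows that adding width does not suffice.

The construction has two steps. We first find an integer bilinear form with two values that cannot be told apart by products of functions of its two arguments. The use of equidistributed integer weights for such a purpose is in the spirit of Sherstov (2019). We then add input variables that certify, through one linear equation, that the form takes one of these two values. The difficulty is that an ordinary certificate would tell some perceptron which value is taken. We prevent this by a random change of basis.

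This randomization comes from secure computation (Kilian, 1988; Feige et al., 1994), as does the use of the views of several parties as a certificate (Ishai et al., 2007). Goyal et al. (2016) studied the related problem of protecting a computation against parities of its wires. Our certificate must be checkable by a single linear equation, must have no false solutions at all, and must hide the value from all half-spaces.

Section 2 presents the two steps without reference to networks: the forms in subsection 2.1 and the certificates in subsection 2.2. Section 3 gives upper bounds on variation in terms of the number of units (subsection 3.1) and our lower bounds (subsection 3.2). Section 4 discusses what remains open. Section 5 contains all the proofs.

## 2 Bilinear forms and hyperplane sections of the cube

Logarithms are to base 2, and $\log^* d$ is the number of times the logarithm must be applied to $d$ to reach a value at most 1. We write $e(t)=\exp(2\pi i t)$, $\langle t\rangle$ for the distance of $t$ from the nearest integer, and $\mathbb F_P$ for the field with $P$ elements. The indicator of a condition is denoted by square brackets. Expectations over finite sets are uniform unless stated otherwise.

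For a complex function $\psi$ on $\{0,1\}^k\times\{0,1\}^k$ put

$$\|\psi\|_\Box^4=\mathbb E_{u,u',v,v'}\ \psi(u,v)\,\overline{\psi(u,v')}\,\overline{\psi(u',v)}\,\psi(u',v').$$

Then $\|\psi\|_\Box$ is the $l_4$-norm of the singular values of the matrix $2^{-k}\psi$. It is therefore a norm, and it dominates the largest singular value. Consequently

$$|\mathbb E_{u,v}\,\psi(u,v)A(u)B(v)|\le\|\psi\|_\Box\qquad\text{whenever } |A|,|B|\le 1. \tag{1}$$

### 2.1 Forms with two indistinguishable values

A *marked form* consists of a $k\times k$ matrix $C$ of non-negative integers, a prime $P$, and distinct integers $q_0,q_1\in[0,P)$. We require that $q(u,v)=u^TCv$ is less than $P$ for all $u,v\in\{0,1\}^k$, and that it equals $q_0$ for at least a fraction $1/P$ of the pairs $(u,v)$.

The *rank* of the marked form is the rank of $C$ over $\mathbb F_P$. Its *bias* is

$$P\left(\|\psi\|_\Box+2^{1-k/4}\right),\qquad\text{where }\ \psi(u,v)=[q(u,v)=q_1]-[q(u,v)=q_0].$$

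**Theorem 2.1** *For every sufficiently large $m$ there is a marked form with a diagonal matrix, $k=m$, $\log P=\Theta(m)$ and bias at most $P^{-1+o(1)}$.*

The length of our certificate grows with the rank. To keep it almost linear in $\log P$, we need a matrix with entries much smaller than $P$ that has bounded rank modulo $P$ and still has small bias.

**Theorem 2.2** *For every sufficiently large $m$ there is a marked form with $k=\Theta(m\log m)$, $\log P=\Theta(k)$, rank at most $241$ and bias at most $P^{-1+o(1)}$.*

### 2.2 Certificates that conceal the value

The condition $q\in\{q_0,q_1\}$ can be written as $b(v)a(u)=0$, for a row vector $b(v)$ and a column vector $a(u)$ over $\mathbb F_P$. It can be tested after an arbitrary change of basis. The next lemma extends (1) by allowing a third factor that sees both transformed vectors. Its proof combines the Cauchy–Schwarz method of Babai et al. (1992) with the symmetry of orthogonal pairs.

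**Lemma 2.3** *For $u,v\in\{0,1\}^k$, let $a(u)$ be column vectors and $b(v)$ row vectors in $\mathbb F_P^\ell$. Suppose that $a(u),a(u')$ are linearly independent for $u\ne u'$, and that $b(v),b(v')$ are linearly independent for $v\ne v'$. Let $\psi$ have values in $[-1,1]$ and vanish whenever $b(v)a(u)\neq0$. Then for all complex functions $A,B,\Gamma$ of modulus at most 1,*

$$\left|\mathbb E_{u,v,\rho}\ \psi(u,v)\,A(u,\rho)\,B(v,\rho)\,\Gamma\big(\rho a(u),\,b(v)\rho^{-1}\big)\right|\le\|\psi\|_\Box+2^{1-k/4},$$

*where $\rho$ ranges over $GL_\ell(\mathbb F_P)$.*

Next we express arithmetic by linear equations in Boolean variables. We say that a map between sets of binary words *has cost at most* $t$ if it is described by a system of linear equations with integer coefficients in the following way:

- the variables are the input bits and at most $t$ new bits, which include the output bits;
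- every input extends to exactly one Boolean solution;
- the output bits of this solution give the value of the map.

The number of equations and the size of the coefficients are unrestricted. Costs add under composition, and every new bit is a function of the input. Integers are written in binary.

**Lemma 2.4** *(i) The residue modulo $p$ of an integer affine function of $j$ bits has cost $\mathcal O(\log p+\log j)$.*

*(ii) The product of two $\kappa$-bit integers has cost $\kappa\,2^{\mathcal O(\log^*\kappa)}$.*

Part (ii) uses the Chinese remainder theorem recursively, a classical idea (Schönhage, 1966). It is cheap here because residues can be extracted by linear equations.

A *product function* on $\{0,1\}^d$ is a function $\prod_{i=1}^d\phi_i(x_i)$ whose factors are complex and of modulus at most 1. Combining the two lemmas gives our main tool.

**Theorem 2.5** *There is a constant $c_1$ with the following property. Take a marked form of rank $r$ and bias $\delta$, and let*

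$$\ell=(r+1)^2+2\left\lceil k/\lfloor\log P\rfloor\right\rceil+2,\qquad d\ge \ell^3\,c_1^{\log^*P}\log P .$$

*Denote the first $2k$ coordinates of $x\in\{0,1\}^d$ by $(u,v)$. Then there is a non-empty set $S\subseteq\{0,1\}^d$ such that*

*(i) $S$ is the set of Boolean solutions of one linear equation with integer coefficients;*

*(ii) $q(u,v)\in\{q_0,q_1\}$ for every $x\in S$;*

*(iii) $\left|\sum_{x\in S}\psi(u,v)\,\phi(x)\right|\le\delta\,|S|$ for every product function $\phi$.*

## 3 Variation of Boolean functions computable by small networks

We use the notation of Kůrková et al. (1998). For functions on $\{0,1\}^d$ put $f\cdot g=\sum_x f(x)g(x)$ and $\|f\|_2=\sqrt{f\cdot f}$. Let $\mathcal H_d$ be the set of functions $\operatorname{sgn}(w\cdot x+b)$ with real $w$ and $b$, where $\operatorname{sgn}0=1$.

The set $\operatorname{span}_n\mathcal H_d$ of linear combinations of $n$ such functions consists of the functions computable by networks with $n$ hidden perceptrons and a linear output unit. The *variation* $V(f,\mathcal H_d)$ is the minimum of $\sum_i|w_i|$ over all representations $f=\sum_iw_ig_i$ with $g_i\in\mathcal H_d$ and any number of terms.

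### 3.1 Upper bounds

The following standard estimates limit the possible gap.

**Proposition 3.1** *If $f\in\operatorname{span}_n\mathcal H_d$ and $\|f\|_\infty\le1$, then*

$$V(f,\mathcal H_d)\le\min\left\{n^{n/2+1},\ (d+1)2^{d/2}\right\}.$$

### 3.2 Exponential lower bounds

Let $f:\{0,1\}^d\to\{0,1\}$. We say that a real function $g$ *imitates* $f$ if at least one of the following holds:

(a) $\|f-g\|_2\le\frac12\|f\|_2$;

(b) $\|f-g\|_\infty\le\frac13$;

(c) $g(x)\ge1$ whenever $f(x)=1$, and $g(x)\le-1$ whenever $f(x)=0$.

In particular, $f$ imitates itself. Our main result shows that, already for $n=d^2$, the exponent of the second bound in Proposition 3.1 is attained up to a factor $2^{\mathcal O(\log^*d)}$.

**Theorem 3.2** *There is a constant $c$ such that, with $L(d)=d/c^{\log^*d}$, the following holds for every sufficiently large $d$. There is a function $f:\{0,1\}^d\to\{0,1\}$ in $\operatorname{span}_{d^2}\mathcal H_d$ such that every $g$ imitating $f$ satisfies*

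$$V(g,\mathcal H_d)\ge2^{L(d)}.$$

For this function the Jones–Barron estimate becomes informative only for exponentially many units, although the true error is zero with $d^2$ units.

The exponent of the first bound in Proposition 3.1 is attained up to a logarithmic factor.

**Theorem 3.3** *There is a constant $c'>0$ such that for every sufficiently large $n$ and $d=n^8$ there is a function $f:\{0,1\}^d\to\{0,1\}$ in $\operatorname{span}_n\mathcal H_d$ for which every $g$ imitating $f$ satisfies $V(g,\mathcal H_d)\ge2^{c'n}$.*

Thus the fact that a Boolean function has variation $V$ forces $\Omega(\log V/\log\log V)$ hidden units, and by itself it cannot force more than $\mathcal O(\log V)$.

Changing the type of the hidden units does not remove the need for large output weights.

**Corollary 3.4** *Let $f$ be the function from Theorem 3.2 and let $\sum_iw_i\gamma_i$ imitate $f$. Suppose that each $\gamma_i$ maps $\{0,1\}^d$ to $[-1,1]$ and is of one of the following types:*

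*(i) a monotone function of a linear form;*

*(ii) a Gaussian $\exp(-b\|x-y\|_2^2)$, where $b\ge0$ and $y$ is a real vector;*

*(iii) an arbitrary function of the outputs of at most $L(d)/\log d$ perceptrons.*

*Then $\sum_i|w_i|\ge2^{L(d)}$.*

For rectified linear units $t_+=\max\{t,0\}$, a linear number of units suffices to compute $f$.

**Corollary 3.5** *The function $f$ from Theorem 3.2 is a linear combination of at most $2d+4$ rectified linear units. Every network $\sum_iw_i(z_i\cdot x+b_i)_+$ imitating $f$ satisfies $\sum_i|w_i|(\|z_i\|_1+|b_i|)\ge2^{L(d)}$.*

Let SUM∘THR be the class of Boolean functions that are linear combinations of polynomially many threshold gates. Let MAJ∘THR be the class of majorities of polynomially many threshold gates. By Goldmann et al. (1992), the latter equals the class MAJ∘MAJ of depth-two threshold circuits with polynomial size and polynomial integer weights.

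**Corollary 3.6** *A majority of threshold gates computing the function from Theorem 3.2 has $\Omega(2^{L(d)})$ gates. Hence* SUM∘THR $\not\subseteq$ MAJ∘THR $=$ MAJ∘MAJ.

## 4 Discussion

The number of hidden units and the variation with respect to half-spaces differ exponentially as measures of complexity of Boolean functions. In our examples the small network is also nearly the best one in terms of weights. Its output weights sum to at most $2P$ in absolute value, and every network imitating the same function needs $P^{1-o(1)}$, whatever its width.

Two quantitative gaps remain. We do not know whether $L(d)$ can be made linear in $d$; the only loss comes from Lemma 2.4(ii). We also do not know whether the bound in Theorem 3.3 can be raised to $2^{\Omega(n\log n)}$. In addition, our matrices $C$ are obtained by a probabilistic argument, so the functions are not explicit.

Our functions have exponentially small support, and they are nearly uncorrelated with half-spaces on a hyperplane section of the cube. Functions with Hadamard communication matrices have this property on the whole cube. Whether this stronger property alone forces many hidden units is not decided here. For the inner product mod 2, the subject of the question asked by Kůrková et al. (1998), Tomar (2026) gives conditional exponential lower bounds that use its Kronecker structure. Theorem 3.3 shows that such a bound cannot follow from the size of the variation alone.

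## 5 Proofs

**Lemma 5.1** *Let $P$ be a prime and $C$ a matrix of non-negative integers such that $q(u,v)\le P/4$ for all $u,v\in\{0,1\}^k$. Let $T\in[1,P/4]$ be an integer, let $0<\eta<1/2$, and suppose that*

$$\int_{\{\theta\in[0,1]:\ \langle T\theta\rangle\ge\eta\}}\|e(\theta q)\|_\Box\,d\theta\le P^{-4}. \tag{2}$$

*Let $q_0$ be a most frequent value of $q$, and let $q_1=q_0+T$. These data constitute a marked form, and $\|\psi\|_\Box\le4\pi\eta^2+2P^{-4}$.*

**Proof.** The form takes at most $P$ values, so $q_0$ has frequency at least $1/P$. Also $q_1<P$. By orthogonality of characters,

$$\psi=\int_0^1e(\theta q)\,e(-\theta q_0)\,\big(e(-T\theta)-1\big)\,d\theta .$$

The set where $\langle T\theta\rangle<\eta$ has measure $2\eta$. On it $|e(-T\theta)-1|\le2\pi\eta$ and $\|e(\theta q)\|_\Box\le1$. On its complement use $|e(-T\theta)-1|\le2$ and (2). The triangle inequality completes the proof. □

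In the next two proofs $C$ is random, and we show that

$$\mathbb E_C\,\|e(\theta q)\|_\Box^4\le P^{-16}\qquad\text{whenever }\langle T\theta\rangle\ge\eta. \tag{3}$$

By Jensen's inequality and integration over $\theta$, some $C$ then satisfies (2). We use the estimate

$$\Big|\frac1M\sum_{j=0}^{M-1}e(jt)\Big|\le\frac1{2M\langle t\rangle}. \tag{4}$$

**Proof of Theorem 2.1.**

Choose a prime $P$ between $\frac12(8/7)^{m/16}$ and $(8/7)^{m/16}$. Put $M=\lfloor P/(4m)\rfloor$, $T=1$ and $\eta=1/M$. Let the diagonal entries $C_{ii}$ be independent and uniform in $\{0,\dots,M-1\}$. Then $q\le P/4$.

The product $(u_i-u_i')(v_i-v_i')$ equals 0 with probability $3/4$, and each of $\pm1$ with probability $1/8$. Hence

$$\|e(\theta q)\|_\Box^4=\prod_{i=1}^m\Big(\frac34+\frac14\cos2\pi\theta C_{ii}\Big).$$

If $\langle\theta\rangle\ge\eta$, then by (4) each factor has expectation at most $7/8$. Since $(7/8)^m\le P^{-16}$, we obtain (3).

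Finally, $\eta=P^{-1+o(1)}$ and $2^{-m/4}\le P^{-2}$. So Lemma 5.1 gives bias at most $P^{-1+o(1)}$. □

**Proof of Theorem 2.2.**

*Parameters.* Let $D$ be the power of 2 with $\frac12m^{1/4}<D\le m^{1/4}$. Choose a prime $P$ with $D^{m/20}\le P\le2D^{m/20}$, and put

$$k=m\log D,\qquad M=\Big\lfloor\frac P{4m^2D^2}\Big\rfloor,\qquad T=(D^2)!,\qquad\eta=\frac{2DT}M .$$

Since $\log P=\Theta(m\log m)$, each of $D$, $T$ and $2^m$ is $P^{o(1)}$. Therefore $\eta=P^{-1+o(1)}$.

Read $u$ and $v$ as vectors of $m$ digits from $\{0,\dots,D-1\}$. We construct an $m\times m$ matrix acting on the digits, with columns in $\Omega_0=\{0,\dots,M-1\}^m$. The corresponding form satisfies $q\le m^2D^2M\le P/4$. Digits are linear functions of bits with non-negative integer coefficients. So the same form is given by a $k\times k$ non-negative integer matrix $C$, whose rank modulo $P$ is no larger.

*Choice of the columns.* Choose a matrix $G\in\mathbb F_P^{(m-240)\times m}$ and a vector $z\in\mathbb F_P^{m-240}$ uniformly and independently. Put

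$$\Omega=\{y\in\Omega_0:\ Gy\equiv z\pmod P\}.$$

The events $y\in\Omega$, for $y\in\Omega_0$, are pairwise independent and have probability $P^{240-m}$. For large $m$ we have $P/M\le8m^2D^2\le D^{11}$. Thus

$$\mu:=\mathbb E|\Omega|=P^{240}(M/P)^m\ge P^{240}D^{-11m}\ge P^{20}.$$

By Chebyshev's inequality, $|\Omega|<\mu/2$ has probability at most $4/\mu$. The rows of $G$ are dependent with probability at most $P^{-240}$. So the event $\mathcal A$ that $|\Omega|\ge\mu/2$ and $G$ has independent rows has probability at least $1/2$.

Condition on $\mathcal A$, and choose the $m$ columns $y_1,\dots,y_m$ independently and uniformly from $\Omega$. They lie in an affine subspace of $\mathbb F_P^m$ of dimension 240, so the rank is at most 241.

*Character sums over $\Omega$.* For a real vector $\xi$, let $\chi_0(\xi)$ and $\chi(\xi)$ be the averages of $e(\xi\cdot y)$ over $\Omega_0$ and over $\Omega$. Before conditioning, the sum $Z=\sum_{y\in\Omega}e(\xi\cdot y)$ has mean $\mu\chi_0(\xi)$ and variance at most $\mu$.

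If $|\chi_0(\xi)|\le1/(4D)$, Chebyshev's inequality gives $|Z|\le\mu/(2D)$ except with probability $16D^2/\mu$. Hence, for each fixed $\xi$,

$$|\chi_0(\xi)|\le\frac1{4D}\quad\text{implies}\quad\Pr\Big(|\chi(\xi)|>\frac1D\ \Big|\ \mathcal A\Big)\le\frac{32D^2}\mu. \tag{5}$$

*Proof of (3).* Fix $\theta$ with $\langle T\theta\rangle\ge\eta$. Let $\Delta=u-u'$ and $\Delta'=v-v'$ be the differences of the digit vectors. Then

$$\|e(\theta q)\|_\Box^4=\mathbb E_{\Delta,\Delta'}\ e\Big(\theta\sum_{j=1}^m\Delta'_j\,(\Delta\cdot y_j)\Big).$$

For fixed $\Omega$, the expectation of this expression over the columns is

$$\mathbb E_\Delta\big(\mathbb E_t\,\chi(\theta t\Delta)\big)^m,$$

where $t$ is the difference of two independent uniform digits.

The event $\Delta=0$ has probability $D^{-m}$. Fix $\Delta\ne0$ and $t\neq0$, and take $i$ with $\Delta_i\ne0$. As $0<|t\Delta_i|<D^2$, the integer $t\Delta_i$ divides $T$. It follows that

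$$\langle t\Delta_i\theta\rangle\ge\langle T\theta\rangle/T\ge2D/M .$$

Applying (4) in the $i$-th coordinate gives $|\chi_0(\theta t\Delta)|\le1/(4D)$.

There are fewer than $2D$ non-zero values of $t$, and $t=0$ has probability $1/D$. By (5), we therefore have $|\mathbb E_t\,\chi(\theta t\Delta)|\le2/D$ except with conditional probability $64D^3/\mu$. This quantity never exceeds 1, so

$$\mathbb E_C\,\|e(\theta q)\|_\Box^4\le D^{-m}+(2/D)^m+64D^3/\mu\le P^{-20+o(1)} .$$

This proves (3). Since $2^{-k/4}=D^{-m/4}\le(P/2)^{-5}$, Lemma 5.1 gives bias at most $P^{-1+o(1)}$. □

**Proof of Lemma 2.3.**

Put $F_\rho(u,v)=\psi(u,v)\,\Gamma(\rho a(u),b(v)\rho^{-1})$. Apply (1) for each fixed $\rho$, and then Jensen's inequality. The fourth power of the left-hand side in the lemma is at most

$$\mathbb E_\rho\|F_\rho\|_\Box^4=\mathbb E_{u,u',v,v'}\ \Psi K .$$

Here

$$\Psi=\psi(u,v)\psi(u,v')\psi(u',v)\psi(u',v'),$$

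$$K=\mathbb E_\rho\ \Gamma(\alpha,\beta)\,\overline{\Gamma(\alpha,\beta')}\,\overline{\Gamma(\alpha',\beta)}\,\Gamma(\alpha',\beta'),$$

with $\alpha=\rho a(u)$, $\alpha'=\rho a(u')$, $\beta=b(v)\rho^{-1}$ and $\beta'=b(v')\rho^{-1}$.

Call a quadruple *regular* if $u\ne u'$, $v\ne v'$ and $\Psi\ne0$. We claim that $K$ has the same value for all regular quadruples.

For a regular quadruple, $a(u)$ and $a(u')$ are independent vectors in the common kernel of $b(v)$ and $b(v')$, which has dimension $\ell-2$. Extend them to a basis of this kernel. Append two vectors on which the pair $(b(v),b(v'))$ takes the values $(1,0)$ and $(0,1)$. Let $\rho_0^{-1}$ be the matrix with these $\ell$ vectors as columns.

Then $\rho_0a(u)$ and $\rho_0a(u')$ are the first two standard column vectors, while $b(v)\rho_0^{-1}$ and $b(v')\rho_0^{-1}$ are the last two standard row vectors. Since $\rho\rho_0$ has the same distribution as $\rho$, the claim follows.

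Denote the common value by $K_0$, taking $K_0=0$ if no quadruple is regular. Then $|K_0|\le1$ and

$$\mathbb E\,\Psi K=K_0\|\psi\|_\Box^4+\mathbb E\,\Psi(K-K_0).$$

The function $\Psi(K-K_0)$ has modulus at most 2. It vanishes unless $u=u'$ or $v=v'$, an event of probability at most $2^{1-k}$. So $\mathbb E\,\Psi K\le\|\psi\|_\Box^4+2^{2-k}$, and we take fourth roots. □

**Proof of Lemma 2.4.**

(i) Replace the coefficients and the constant term by their residues modulo $p$. The resulting affine function $y$ has values in $[0,(j+1)p)$. Introduce binary numbers $z,z'$ with $\lceil\log p\rceil$ bits and $s$ with $\lceil\log(j+1)\rceil$ bits, and impose

$$y=z+ps,\qquad z+z'=p-1.$$

There is exactly one solution, and in it $z$ is the residue.

(ii) Let $\tau(\kappa)$ be the least cost of multiplying $\kappa$-bit numbers $a$ and $b$ with an output of $2\kappa$ bits. It is finite. Indeed, take one new bit for each possible pair $(a,b)$ and require these bits to sum to 1. Every input and output bit is then a sum of some of them.

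For large $\kappa$, put $s=\lceil2\kappa/\log\kappa\rceil$ and $\kappa'=\lceil2\log\kappa\rceil$. By Chebyshev's estimates for primes, there are $s$ distinct primes strictly between $\kappa$ and $\kappa^2$. Their product exceeds $2^{2\kappa}$.

Introduce an output $z$ with $2\kappa$ bits. For each of the primes $p$:

1. compute the residues of $a$, $b$ and $z$ modulo $p$ by (i);
2. multiply the first two residues at cost $\tau(\kappa')$;
3. reduce this product modulo $p$ and equate it with the residue of $z$.

By the Chinese remainder theorem these equations are solvable exactly when $z=ab$. All other new bits are determined by $a$, $b$ and $z$. Thus

$$\tau(\kappa)\le2\kappa+s\big(\tau(\kappa')+\mathcal O(\log\kappa)\big).$$

Since $s\kappa'=\mathcal O(\kappa)$ and $\tau(\kappa')\ge\kappa'$, the ratio $\tau(\kappa)/\kappa$ is at most a constant multiple of $\tau(\kappa')/\kappa'$. The recursion reaches bounded $\kappa$ after $\mathcal O(\log^*\kappa)$ steps. □

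**Proof of Theorem 2.5.**

*The vectors.* As $C$ has rank $r$ modulo $P$, there are linear functions $y_1,\dots,y_r$ and $z_1,\dots,z_r$ over $\mathbb F_P$ with $q(u,v)\equiv\sum_jy_j(u)z_j(v)$. Put

$$Y(u)=(1,y_1(u),\dots,y_r(u)),\qquad Z_i(v)=(-q_i,z_1(v),\dots,z_r(v))\quad(i=0,1).$$

Let $t=\lceil k/\lfloor\log P\rfloor\rceil$. Cutting a word into $t$ blocks of at most $\lfloor\log P\rfloor$ bits gives an injective map $E:\{0,1\}^k\to\mathbb F_P^t$ with linear coordinates. Define vectors of length $\ell$ by

$$a(u)=\big(Y(u)\otimes Y(u),\ 1,\ E(u),\ 0^{t+1}\big)^T,$$

$$b(v)=\big(Z_0(v)\otimes Z_1(v),\ 0^{t+1},\ 1,\ E(v)\big).$$

Then $b(v)a(u)\equiv(q-q_0)(q-q_1)\pmod P$. Since $P$ is prime and $q,q_0,q_1\in[0,P)$, this vanishes exactly when $q\in\{q_0,q_1\}$.

For $u\ne u'$, the vectors $a(u)$ and $a(u')$ are distinct and share a coordinate equal to 1. Hence they are independent. The same holds for $b$, so Lemma 2.3 applies.

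*The equations.* Start with the bits of $u$, of $v$, and of the entries of two $\ell\times\ell$ matrices $\rho$ and $\rho'$. Using Lemma 2.4 for the field operations, add four groups of variables and equations:

1. Force each entry $z$ of $\rho$ and $\rho'$ into $[0,P)$ by an equation $z+z'=P-1$. Compute $\rho\rho'$ and equate it with the identity matrix.
2. From $u$ and $\rho$, compute $a(u)$ and $\alpha=\rho a(u)$.
3. From $v$ and $\rho'$, compute $b(v)$ and $\beta=b(v)\rho'$.
4. From $\alpha$ and $\beta$ alone, compute $\beta\alpha$ and equate it with 0.

This takes $\mathcal O(\ell^3)$ additions and multiplications in $\mathbb F_P$, and $\mathcal O(\ell)$ residues of affine functions of $k\le\ell\log P$ bits. The number of variables is therefore at most $d$ if $c_1$ is large enough. Require any remaining variables to be 0.

Let $S$ be the set of Boolean solutions. Its elements correspond one-to-one to the triples $(u,v,\rho)$ with $\rho\in GL_\ell(\mathbb F_P)$ and $b(v)a(u)=0$. This proves (ii). Since $q_0$ has frequency at least $1/P$, it also gives

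$$|S|\ge 4^k\,|GL_\ell(\mathbb F_P)|\,/\,P. \tag{6}$$

Write the equations as $\lambda_1=0,\dots,\lambda_s=0$, and let $R$ be an integer exceeding all values $|\lambda_j(x)|$ on the cube. Then $\sum_jR^j\lambda_j(x)=0$ only if all $\lambda_j(x)=0$, because the first non-zero value would have to be divisible by $R$. This standard merging of equations (see Hansen & Podolskii, 2010) proves (i).

*The correlation.* On $S$, the variables fall into three classes:

- the bits of $u$, $\rho$, $\rho'$ and of the first two groups are functions of $(u,\rho)$;
- the bits of $v$ and of the third group are functions of $(v,\rho)$;
- the bits of the fourth group are functions of $(\alpha,\beta)$.

The variables set to 0 can be put in any class. So on $S$ every product function equals $A(u,\rho)B(v,\rho)\Gamma(\alpha,\beta)$ for some functions of modulus at most 1.

Since $\psi$ vanishes on the triples that do not correspond to points of $S$, Lemma 2.3 gives

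$$\Big|\sum_{x\in S}\psi(u,v)\phi(x)\Big|\le4^k\,|GL_\ell(\mathbb F_P)|\,\big(\|\psi\|_\Box+2^{1-k/4}\big).$$

By (6), the right-hand side is at most $\delta|S|$. □

**Proof of Proposition 3.1.**

We may assume that the $n$ perceptrons are linearly independent. Choose $n$ inputs on which their values form a regular $\pm1$ matrix. Its determinant has modulus at least 1. By Cramer's rule and Hadamard's inequality, each output weight has modulus at most $n^{n/2}$.

For the second bound, expand $f$ in the $2^d$ parities with values $\pm1$. The squares of the coefficients sum to at most 1, so their absolute values sum to at most $2^{d/2}$. Each parity has variation at most $d+1$ (Kůrková et al., 1998, subsection 3.1). □

**Lemma 5.2** *For $d\ge2$, every element of $\mathcal H_d$ is a linear combination of product functions whose coefficients have moduli summing to $\mathcal O(d\log d)$.*

**Proof.** By Muroga et al. (1961), every element of $\mathcal H_d$ equals $\operatorname{sgn}\lambda(x)$ for an integer affine function $\lambda$ with $|\lambda|\le W=2^{\mathcal O(d\log d)}$ on the cube.

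Expand $\operatorname{sgn}$ on $\{-W,\dots,W\}$ in the characters $t\mapsto e(jt/(2W+1))$, $|j|\le W$. By (4), the coefficient with index $j\ne0$ has modulus at most $1/|j|$. The moduli therefore sum to $\mathcal O(\log W)$. Each $e(j\lambda(x)/(2W+1))$ is a product function. □

**Lemma 5.3** *In the setting of Theorem 2.5, let $N$ be the number of non-zero entries of $C$, and put*

$$f(x)=[x\in S\text{ and }q(u,v)=q_1],\qquad h(x)=[x\in S]\,\psi(u,v).$$

*Then $f\in\operatorname{span}_{2N+2}\mathcal H_d$ and $V(f,\mathcal H_d)\le2P$. If $\delta\le1/10$, then every $g$ imitating $f$ satisfies*

$$g\cdot h\ge\frac{|S|}{10}\qquad\text{and}\qquad V(g,\mathcal H_d)=\Omega\Big(\frac1{\delta\,d\log d}\Big).$$

**Proof.** By Theorem 2.5(ii), at every point of the cube

$$f(x)=\frac1{q_1-q_0}\Big(\sum_{i,j}C_{ij}\,[x\in S,\ u_i=1,\ v_j=1]-q_0\,[x\in S]\Big). \tag{7}$$

Each condition in brackets is a system of linear equations, and so merges into one equation $\lambda(x)=0$ with integer coefficients. Its indicator is $\frac12\big(\operatorname{sgn}\lambda-\operatorname{sgn}(\lambda-1)\big)$. This gives $2N+2$ perceptrons. As $\sum_{i,j}C_{ij}<P$ and $q_0<P$, it also gives $V(f,\mathcal H_d)\le2P$.

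Let $\sigma$ be the fraction of $S$ on which $f=1$. Theorem 2.5(iii) with $\phi=1$ gives $\sigma\ge(1-\delta)/2\ge0.45$. We have

$$f\cdot h=\|f\|_2^2=\sigma|S|,\qquad\|h\|_1=\|h\|_2^2=|S|.$$

Hence $(g\cdot h)/|S|$ is at least $\sigma-\frac12\sqrt\sigma$ in case (a), at least $\sigma-\frac13$ in case (b), and at least 1 in case (c). Each of these exceeds $1/10$.

By Theorem 2.5(iii) and Lemma 5.2, every $\gamma\in\mathcal H_d$ satisfies $|\gamma\cdot h|=\mathcal O(\delta\,d\log d)\,|S|$. The last assertion now follows from

$$g\cdot h\le V(g,\mathcal H_d)\max_{\gamma\in\mathcal H_d}|\gamma\cdot h|,$$

which is the easy direction of Theorem 2.2 of Kůrková et al. (1998). □

**Proof of Theorem 3.2.**

For the forms of Theorem 2.2, $\ell$ is bounded and $\log P=\Theta(k)$. So there is a constant $c_2$ such that Theorem 2.5 applies whenever $k\le d/c_2^{\log^*d}$.

Take the largest $m$ for which this inequality holds. Since $k=\Theta(m\log m)$, we get $\log P=\Omega(d/c_2^{\log^*d})$. In particular $d=P^{o(1)}$. Choose $c$ so large that $\log P\ge10L(d)$.

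The function $f$ of Lemma 5.3 is computed by $2k^2+2\le d^2$ perceptrons. Every $g$ imitating it has variation at least $P^{1-o(1)}\ge2^{L(d)}$. □

**Proof of Theorem 3.3.**

Use the form of Theorem 2.1 with $m=\lfloor n/2\rfloor-1$. Its rank is at most $m$, so $\ell=\mathcal O(m^2)$. Theorem 2.5 then requires only $m^{7+o(1)}\le n^8$ variables.

Since $N\le m$, Lemma 5.3 gives a function in $\operatorname{span}_n\mathcal H_d$. Every function imitating it has variation at least $P^{1-o(1)}=2^{\Omega(n)}$. □

**Proof of Corollary 3.4.**

Keep the notation from the proof of Theorem 3.2, and write $L=L(d)$. We show that each unit is a combination of product functions with coefficients of total modulus at most $2^{2L}$.

A unit of type (i) equals $\frac12\int_{-1}^1\operatorname{sgn}(\gamma(x)-t)\,dt$. By monotonicity every integrand belongs to $\mathcal H_d$, so Lemma 5.2 applies.

A unit of type (ii) is itself a product function.

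A unit of type (iii), depending on $s\le L/\log d$ perceptrons, is a multilinear polynomial in their outputs with coefficients in $[-1,1]$. Products of product functions are product functions. By Lemma 5.2, the total modulus is at most $(1+\mathcal O(d\log d))^s\le d^{2s}\le2^{2L}$.

Theorem 2.5(iii) and Lemma 5.3 now give $\frac1{10}\le2^{2L}\delta\sum_i|w_i|$. Since $\delta\le P^{-1+o(1)}$ and $P\ge2^{10L}$, the assertion follows. □

**Proof of Corollary 3.5.**

Let $\lambda$ be an integer affine function, and let $y$ be an affine function with values in $[0,P]$ on the cube. Then

$$(P\lambda+y)_+-(P\lambda)_+=y\,[\lambda\ge0].$$

Subtracting the same expression with $\lambda-1$ in place of $\lambda$ represents $y\,[\lambda=0]$ by four units.

The double sum in (7) equals $\sum_i(Cv)_i\,[x\in S,\ u_i=1]$, and $0\le(Cv)_i<P$. So $4(k+1)\le2d+4$ units suffice.

For the lower bound, divide each non-zero unit by $\|z_i\|_1+|b_i|$ and apply Corollary 3.4 with units of type (i). □

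**Proof of Corollary 3.6.**

A majority of $s$ threshold gates computing $f$ gives $2f-1=\operatorname{sgn}\big(\sum_{j=1}^sg_j+b\big)$, where $g_j\in\mathcal H_d$ and $b$ is an integer with $|b|\le s+1$. The function $2\big(\sum_jg_j+b\big)+1$ satisfies (c) and has variation at most $4s+3$. By Theorem 3.2, $4s+3\ge2^{L(d)}$. □
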